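\documentclass[a4paper,10pt]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\F}{\mathcal{F}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\wt}{\mathrm{wt}_{\mathcal{F}}}
\newcommand{\one}{\mathbf{1}}

\title{Combinatorial metrics admitting a MacWilliams-type identity: a short proof of the characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Pinheiro, Machado and Firer: over any finite field, the combinatorial metric of a covering with no redundancy admits a MacWilliams-type identity for linear codes if, and only if, the covering is a partition into sets of equal size. A single count of words of weight one yields both disjointness and equality of sizes.
\end{abstract}

\section{Introduction}

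When errors tend to strike prescribed groups of coordinates, it is natural to measure an error by the number of groups needed to account for it. This leads to the combinatorial metrics of Gabidulin \cite{gabidulin}, which include the Hamming, block and burst metrics. A basic question about such a metric is whether the weight distribution of a linear code determines that of its dual.

Block metrics were studied by Feng, Xu and Hickernell \cite{fxh}, and the general answer is due to Pinheiro, Machado and Firer \cite[Theorem 1]{pmf}: once redundant groups are discarded, the groups must be disjoint and of the same size, and this condition is sufficient. Later, Xu, Kan and Han \cite{xkh} examined combinatorial metrics through characters and reflexive partitions, and the characterization was recently invoked for codes over complete graphs in \cite[Appendix E]{zab}.

The proof in \cite{pmf}, the simplest one we know of, has three parts. Overlapping groups are excluded by constructing a bijection between the duals of two one-dimensional codes and comparing weights along it; the step that links this comparison to the weight enumerators is stated there without proof. The other two parts, that unequal blocks admit no identity and that equal blocks do, are quoted from \cite{fxh}.

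Our contribution is to replace the first two parts by one short argument. Let $k$ be the size of a smallest group, and fix $k$ coordinates inside any group. A MacWilliams-type identity forces the number of words of weight one with a given nonzero pattern on those coordinates to be independent of all choices. Evaluating this number on a smallest group finishes the proof. There is no case distinction, no bijection and no appeal to the classification of block metrics. For the converse we apply the classical counting proof of MacWilliams \cite{macwilliams} to blocks, and we claim no novelty for that step. Both directions come from the same formula of linear algebra, Equation (\ref{dual}) below, and no result of coding theory is assumed.

Section \ref{prel} fixes the notation. Section \ref{iden} contains the whole proof, followed by remarks on its relation to \cite{pmf}.

\section{Preliminaries}\label{prel}

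Fix a finite field $\mathbb{F}_q$ and an integer $n\geq 1$. A \emph{covering} is a family $\F$ of subsets of $[n]=\{1,\ldots,n\}$, called \emph{basic sets}, whose union is $[n]$. The \emph{weight} $\wt(x)$ of $x\in\mathbb{F}_q^n$ is the least number of basic sets whose union contains the support $\{i: x_i\neq 0\}$ of $x$. The associated \emph{combinatorial metric} is $d_\F(x,y)=\wt(x-y)$. In particular, a vector has weight one exactly when it is nonzero and is supported in a basic set.

A basic set properly contained in another one is \emph{redundant}, and deleting it changes no weight. As in \cite{pmf}, we therefore assume throughout that $\F$ has no redundancy. All basic sets are then nonempty.

\begin{definition}
The covering $\F$ is a \emph{$k$-partition} if its basic sets are pairwise disjoint and have $k$ elements each.
\end{definition}

For $S\subseteq[n]$, we write $S^c$ for its complement, $\one_S\in\mathbb{F}_q^n$ for its indicator vector and $V_S$ for the space of vectors supported in $S$. A \emph{code} is a linear subspace $\code\subseteq\mathbb{F}_q^n$, and its \emph{dual} $\code^\perp$ is taken with respect to $x\cdot y=\sum_i x_iy_i$, so that $|\code|\,|\code^\perp|=q^n$. Since $V_S^\perp=V_{S^c}$ and the dual of an intersection is the sum of the duals,
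\begin{equation}\label{dual}
	(V_S\cap\code^\perp)^\perp=V_{S^c}+\code .
\end{equation}

\section{MacWilliams' Identities}\label{iden}

For the Hamming metric, MacWilliams \cite{macwilliams} expressed the weight enumerator of $\code^\perp$ in terms of that of $\code$. For a covering $\F$, the \emph{weight enumerator} is
\[
	W_\code(y)=\sum_{c\in\code}y^{\wt(c)} .
\]
The two-variable enumerator of \cite{pmf} is the homogenization of this polynomial and carries the same information.

\begin{definition}
The metric $d_\F$ \emph{admits a MacWilliams-type identity} if $W_{\code_1}=W_{\code_2}$ implies $W_{\code_1^\perp}=W_{\code_2^\perp}$ for all codes $\code_1,\code_2\subseteq\mathbb{F}_q^n$.
\end{definition}

We begin with the classical direction. The argument counts the codewords supported in a given set, as in \cite{macwilliams}; see \cite{ravagnani} for a general framework.

\begin{proposition}\label{suff}
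If $\F$ is a $k$-partition with $m$ basic sets, then every code $\code$ satisfies
\[
	W_{\code^\perp}(y)=\frac{1}{|\code|}\sum_{c\in\code}(1-y)^{\wt(c)}\,(1-y+q^ky)^{m-\wt(c)} .
\]
In particular, $d_\F$ admits a MacWilliams-type identity.
\end{proposition}

\begin{proof}
If $S$ is a union of $j$ basic sets, Equation (\ref{dual}) gives
\[
	|V_S\cap\code^\perp|=\frac{q^n}{|V_{S^c}+\code|}=\frac{q^{kj}}{|\code|}\,|V_{S^c}\cap\code| .
\]
Multiply by $y^j(1-y)^{m-j}$ and sum over all $2^m$ such unions $S$. The support of a word of weight $w$ meets exactly $w$ basic sets. A word of $\code^\perp$ is counted on the left when $S$ contains these $w$ sets, so it contributes $y^w(1-y+y)^{m-w}=y^w$. A word of $\code$ is counted on the right when $S$ avoids them, so it contributes $(1-y)^w(1-y+q^ky)^{m-w}/|\code|$. This proves the formula. Its right-hand side depends only on $W_\code$, because $|\code|=W_\code(1)$. \qed
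\end{proof}

We now turn to the converse.

\begin{proposition}\label{nec}
If $d_\F$ admits a MacWilliams-type identity, then $\F$ is a $k$-partition, where $k$ is the least size of a basic set.
\end{proposition}

\begin{proof}
Consider the pairs $(S,T)$ in which $S$ is a $k$-element subset of some basic set and $\emptyset\neq T\subseteq S$. The codes
\[
	V_S \qquad\text{and}\qquad V_S\cap\langle\one_T\rangle^\perp
\]
have dimensions $k$ and $k-1$, and all their nonzero words have weight one. Hence neither of their enumerators depends on $(S,T)$. By hypothesis the same is true of their duals, which by (\ref{dual}) are
\[
	V_{S^c} \qquad\text{and}\qquad V_{S^c}+\langle\one_T\rangle .
\]
Subtracting the numbers of words of weight one in these two duals, we find that
\[
	N=\bigl|\{x : \wt(x)=1,\ x \text{ agrees on } S \text{ with a nonzero multiple of } \one_T\}\bigr|
\]
does not depend on $(S,T)$. Taking $S=T$ to be a smallest basic set gives $N=q-1$, since no basic set properly contains it. Thus, for every pair, the $q-1$ nonzero multiples of $\one_T$ are the only words counted by $N$.

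Now let $A\in\F$ and choose $S\subseteq A$ with $|S|=k$. Let $B$ be any basic set meeting $S$, and put $T=B\cap S$. The word $\one_B$ is counted by $N$, so $B=T\subseteq S$, and $|B|\geq k$ forces $B=S$. This applies in particular to $B=A$. Therefore $A=S$ has $k$ elements and meets no other basic set. \qed
\end{proof}

Together, Propositions \ref{suff} and \ref{nec} give Theorem 1 of \cite{pmf}.

\begin{theorem}
Let $\F$ be a covering of $[n]$ with no redundancy. The metric $d_\F$ on $\mathbb{F}_q^n$ admits a MacWilliams-type identity if, and only if, $\F$ is a $k$-partition for some $k$.
\end{theorem}

\begin{remark}
Two ideas in Proposition \ref{nec} come from \cite[Proposition 4]{pmf}: testing the identity on codes supported in a basic set, and using $\one_B$ as a witness. The difference lies in the test codes. We use $V_S$ and its hyperplanes in place of two lines. Their duals are nested, so the words of weight one that vanish on $S$ cancel without being counted, and letting $S$ vary compares the sizes of the basic sets at the same time.
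\end{remark}

\begin{remark}
The March 2017 version of \cite{pmf} states two further theorems, which are independent of the one above. We do not reprove them, and as stated in that version each needs an additional restriction.

Theorem 2 there describes the group of linear isometries. For $q=2$ and $\F=\{\{1,2\},\{1,3\},\{2,3\}\}$ it gives only the $6$ coordinate permutations. However, $(1,1,1)$ is the only vector of weight greater than one, so the group is its stabilizer in $GL_3(\mathbb{F}_2)$, of order $168/7=24$.

Theorem 3 there implies that, for three disjoint basic sets of size two, some linear isometry between codes does not extend to the whole space. However, Dyshko \cite[Theorem 3]{dyshko} proved that if $K$ is a proper subfield of a finite field $L$ and $m\leq|K|$, then every $K$-linear Hamming isometry between $K$-linear codes in $L^m$ extends to a $K$-linear isometry of $L^m$. Taking $K=\mathbb{F}_q$, $L=\mathbb{F}_{q^2}$ and $m=3$ shows that the extension always exists when $q\geq3$.
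\end{remark}

\end{document}
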